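\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\Work}{\mathsf{Work}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bX}{\bs{X}}
\newcommand{\bZ}{\bs{Z}}
\newcommand{\btheta}{\bs{\theta}}
\newcommand{\blambda}{\bs{\lambda}}
\newcommand{\eps}{\varepsilon}

\title{The arithmetic cost of general first order methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For high-dimensional regression and low-rank matrix estimation with Gaussian data, the smallest error that a first order method can reach in a given number of iterations is known. Celentano, Montanari and Wu proved that it is attained by Bayes approximate message passing (AMP). Iterations, however, are not equally expensive. Multiplying the data matrix by a sparse vector is cheap, and stochastic, coordinate and greedy methods are built on this fact.

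We determine the optimal tradeoff when each product is charged for the nonzero entries of its input. The minimal work equals the value of a sampling problem for two scalar martingales. At an algorithmic threshold, the best method performs a fraction $(\sqrt{\kappa_1}+\sqrt{\kappa_2})^2/12\le 1/3$ of the multiplications of Bayes AMP, for explicit $\kappa_1,\kappa_2\in(0,1]$. If only per-sample gradients are counted, the fraction is $\kappa_2/6$, which is exactly $1/6$ in linear regression. We also find the optimal exponent of convergence per sample gradient and per coordinate update. The lower bounds allow data-dependent selection of rows and columns. They are attained by a lazy form of Bayes AMP, in which a row or column sends an update only when its message has moved far enough.
\end{abstract}

\section{Introduction}

Large statistical models are usually fitted by alternating products with the data matrix and simple entrywise operations. The products dominate the running time, and many algorithms are designed to make them cheaper. They evaluate gradients on a mini-batch, update a few coordinates at a time, or spend their effort where the residual is largest.

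We are led to ask: \emph{How much arithmetic does a first order method need in order to reach a given estimation error?}

Optimization theory gives lower bounds on the number of per-sample gradients needed to minimize a finite sum \cite{AB15,WS16}. These hold for worst case objectives, up to constant factors, and concern the optimization error. A sharp statistical theory was developed by Celentano, Montanari and Wu \cite{CMW20}. They introduced \emph{general first order methods} (GFOMs) and proved that, among them, Bayes AMP has the smallest estimation error after any fixed number of iterations. This does not settle our question, because a GFOM can run arbitrarily many sparse iterations for the price of one dense iteration. Here we find exactly how far their tradeoff can be improved in this way.

We use the two models of \cite{CMW20}, with $n,p\to\infty$ and $n/p\to\delta\in(0,\infty)$.
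\begin{description}
\item[High-dimensional regression.] The matrix $\bX\in\reals^{n\times p}$ has i.i.d.\ $\normal(0,1/n)$ entries and rows $\bs x_i$. The labels are $y_i=h(\bs x_i^\sT\btheta,w_i)$, where $w_i$ is noise.
\item[Rank-one matrix estimation.] We observe $\bX=\blambda\btheta^\sT/n+\bZ$, where $\bZ$ has i.i.d.\ $\normal(0,1/n)$ entries. We set $\bs y=\bs 0$.
\end{description}
In both cases we estimate $\btheta\in\reals^p$. We are given side information $v_j$ for each column and $u_i$ for each row, to which an algorithm may append finitely many independent Gaussian seeds.

A GFOM computes, for $0\le t<t_*$,
\begin{equation}\label{eq:gfom}
\begin{aligned}
\bs u^t&=\bX\bs g^t, &\qquad \bs g^t&=G_t(\bs v^1,\dots,\bs v^t;\bs v),\\
\bs v^{t+1}&=\bX^\sT\bs f^t, & \bs f^t&=F_t(\bs u^0,\dots,\bs u^t;\bs y,\bs u),
\end{aligned}
\end{equation}
and returns $\hat\btheta=G_*(\bs v^1,\dots,\bs v^{t_*};\bs v)$. All functions act entrywise. (The additive terms in the definition of \cite{CMW20} can be absorbed in them.) The number $t_*$ is arbitrary but does not grow with $n$. Given prices $c_1,c_2\ge0$ with $c_1+c_2=1$, we define the \emph{work} of the algorithm as
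\begin{equation}\label{eq:work}
c_1\sum_t\frac{\|\bs g^t\|_0}{p}+c_2\sum_t\frac{\|\bs f^t\|_0}{n}.
\end{equation}
A dense iteration has work one. For $c_1=c_2=1/2$, the work is the number of scalar multiplications in the sparse products \eqref{eq:gfom}, divided by $2np$. The entrywise steps take only $O(n)$ function evaluations. For $c_2=1$ the work counts per-sample gradients, and for $c_1=1$ it counts coordinate updates.

Our first theorem characterizes the minimal work at every error level. The other two evaluate it in the regimes where it is large: near an algorithmic threshold, and at high accuracy.

Section \ref{sec:examples} describes two families of algorithms covered by these results. Section \ref{sec:main} states the theorems, and Section \ref{sec:apply} specializes them to the examples. The proofs are in Section \ref{sec:proof} and the appendices.

\section{Two examples}\label{sec:examples}

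\subsection*{Example \#1: Stochastic gradients and row-action methods}

For a loss $\ell$ with Lipschitz derivative, mini-batch gradient descent reads
\[
\btheta^{t+1}=\btheta^t-\eta_t\sum_{i\in A_t}\ell'(y_i,\bs x_i^\sT\btheta^t)\,\bs x_i .
\]
This is a GFOM in which $\bs f^t$ is supported on the batch $A_t$. With $c_2=1$, its work is at most the number of epochs. Momentum, proximal steps and variance reduction with stored gradients fit in the same way.

The batch can be any fixed fraction of the sample, however small. It can be drawn from the seeds, which covers cyclic order, reshuffling and independent sampling. It can also depend on the data. For instance, $A_t=\{i:|y_i-\bs x_i^\sT\btheta^t|>b_t\}$ gives a block version of the greedy Kaczmarz method of Motzkin \cite{HN19}. How much can be gained by the best rule?

\subsection*{Example \#2: Lazy updates in sparse PCA}

Let $\blambda$ be Gaussian and $\btheta$ sparse in the matrix model. Thresholded power iteration multiplies $\bX$ by a sparse estimate of $\btheta$, so half of its products are already cheap. One can go further by storing the last product and multiplying only the entries that have changed appreciably, on both sides of the matrix. Such rules underlie Gauss--Southwell coordinate descent \cite{N15} and residual belief propagation \cite{EMK06}. They save work at each step, but the algorithm then acts on out-of-date information. The prices $c_1=c_2=1/2$ measure the net effect.

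\section{Main results}\label{sec:main}

The following assumptions are in force throughout.
\begin{itemize}
\item[\textsf{A1.}] The functions $F_t,G_t,G_*$ do not depend on $n$ and grow at most linearly. Each is continuous outside a null set of the limiting empirical law of its arguments.
\item[\textsf{A2.}] The pairs $(\theta_j,v_j)$ are i.i.d.\ copies of $(\Theta,V)$. The pairs $(w_i,u_i)$, or $(\lambda_i,u_i)$, are i.i.d.\ copies of $(W,U)$, or $(\Lambda,U)$. The two families and the Gaussian matrix are independent, and all fourth moments are finite. The function $h$ is measurable with at most linear growth, and $\Theta$ is not a function of $V$.
\end{itemize}
The limits in \textsf{A1} exist by induction (Appendix \ref{app:reduction}). This assumption admits all the Lipschitz methods of \cite{CMW20}, as well as hard selection rules.

\subsection{A sampling problem for two martingales}

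We call the columns side $1$ and the rows side $2$, and write $\bar e$ for the side opposite to $e$. Each side carries a filtration $(\cF^e_s)$, a martingale $M_e$, and its volatility $S_e$. At time zero, each filtration contains an infinite sequence of independent Gaussian seeds.

For the columns, let $G$ be a Brownian motion independent of $(\Theta,V)$. Let $\cF^1_s$ be generated by $V$ and the observation path $(s'\Theta+G(s'))_{s'\le s}$. Set
\[
M_1(s)=\delta^{-1/2}\,\E[\Theta|\cF^1_s],\qquad S_1(s)=\delta^{-1/2}\Var(\Theta|\cF^1_s),\qquad \mmse(s)=\E\Var(\Theta|\cF^1_s).
\]
The function $\mmse$ is positive and strictly decreasing. For the rows of the matrix model, use the same definitions with $(\Lambda,U)$ and without the factor $\delta^{-1/2}$.

For the rows in regression, let $\omega$ be a Brownian motion independent of $(W,U)$. Put $\bar s=\E[\Theta^2]/\delta$, $Z=\omega(\bar s)$ and $Y=h(Z,W)$. For $s<\bar s$, let $\cF^2_s$ be generated by $(Y,U)$ and the observation path $(\omega(s'))_{s'\le s}$. Set
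\[
M_2(s)=\frac{\E[Z|\cF^2_s]-\omega(s)}{\bar s-s},\qquad S_2(s)=\frac{\Var(Z|\cF^2_s)}{(\bar s-s)^2}-\frac1{\bar s-s}.
\]

In both models, let $\Phi_e(s)=\E[M_e(s)^2]$ and $\Psi=\Phi_2\circ\Phi_1$. The recursion
\[
\gamma_0=0,\qquad \gamma_{t+1}=\Psi(\gamma_t)
\]
is the state evolution of Bayes AMP, whose error after $t$ iterations is $\mmse(\gamma_t)$. It is the lower bound of \cite{CMW20}, up to the choice of the side that moves first. Thus $t(\gamma)=\min\{t:\gamma_t>\gamma\}$ iterations are needed to bring the error below $\mmse(\gamma)$.

Our object of study is the analogous quantity for work. We denote by $\Work(\gamma)$ the infimum of all $w$ for which some GFOM has work at most $w$ with probability tending to one, and has $\lim\|\hat\btheta-\btheta\|_2^2/p<\mmse(\gamma)$ in probability.

A \emph{schedule} is a finite sequence of moves acting on two deterministic clocks $s_1,s_2$, which start at zero. A move of side $e$ chooses a \emph{message} $f\in L^2(\cF^e_{s_e})$ and pays $c_e\P(f\ne0)$. The opposite clock is then set to
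\[
s_{\bar e}=\big\|\text{projection of $M_e(s_e)$ onto the span of all messages of side $e$ so far}\big\|_{L^2}^2 .
\]
By the martingale property, clocks never decrease. Sending the full messages $M_1(s_1)$ and $M_2(s_2)$ in turn reproduces state evolution.

\begin{theorem}\label{thm:reduction}
In both models and for every $\gamma>0$, $\Work(\gamma)$ is the infimum of the total payment over schedules that end with $s_1>\gamma$. This value is approached by GFOMs with Lipschitz functions.
\end{theorem}

\subsection{Work at an algorithmic threshold}

Fix $\gamma$, $h$ and the laws in \textsf{A2}. We call $\delta_c$ a \emph{threshold} if, at $\delta=\delta_c$, we have $\Psi(s)\ge s$ on $[0,\gamma]$, with equality at a single point $\gamma_c\in(0,\gamma)$. This is the usual picture at the boundary of a hard phase, where the error of Bayes AMP jumps. Evaluating the volatilities at $\delta_c$ and at the clocks $s_1=\gamma_c$, $s_2=\Phi_1(\gamma_c)$, define
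\[
\kappa_e=\frac{(\E|S_e|)^2}{\E[S_e^2]}\in(0,1].
\]

\begin{theorem}\label{thm:threshold}
Let $\delta$ tend to a threshold through values for which $\Psi(s)>s$ on $[0,\gamma]$. Then $t(\gamma)\to\infty$ and
\[
\frac{\Work(\gamma)}{t(\gamma)}\longrightarrow\frac{\big(\sqrt{c_1\kappa_1}+\sqrt{c_2\kappa_2}\big)^2}{6}.
\]
\end{theorem}

In particular, Bayes AMP does asymptotically at least three times the necessary arithmetic at every threshold, whatever the prior and the channel.

\subsection{Optimal exponents of convergence}

For $\beta\in\{-1,0,1\}$, define
\begin{equation}\label{eq:T}
T_\beta(a)=2\int_0^a\!\int_0^z e^{\beta(y^2-z^2)/2}\,\de y\,\de z .
\end{equation}

\begin{theorem}\label{thm:rate}
\begin{itemize}
\item[$(a)$] In either model, let $c_e=1$ for one side $e$. Suppose that $\Psi(0)>0$, and that $\Psi$ has a smallest fixed point $\gamma_*$, with $\rho=\Psi'(\gamma_*)\in(0,1)$. Let $S$ be the volatility of side $e$ at this fixed point. Then
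\begin{equation}\label{eq:rate}
\lim_{\eps\to0}\frac{\Work(\gamma_*-\eps)}{\log(1/\eps)}
=\min\left\{\E\Big[\frac1{T_1(a)}\Big]\;:\;\E\Big[\frac{S^2a^2}{T_1(a)}\Big]\le\frac{\E[S^2]}{\rho}\right\}.
\end{equation}
The minimum is over functions $a=a(S)>0$, and the expectations are restricted to $\{S\neq0\}$.
\item[$(b)$] Let $\bs y=\bX\btheta$ and $c_2=1$. Suppose that $s\,\mmse(s)/\delta$ is less than one for all $s$, and tends to $\rho\in(0,1)$ as $s\to\infty$. Then
\[
\lim_{\gamma\to\infty}\frac{\Work(\gamma)}{\log\gamma}=\frac1{T_{-1}(a)},\qquad\text{where $a>0$ solves }\ \frac{a^2}{T_{-1}(a)}=\rho .
\]
\end{itemize}
\end{theorem}

For Bayes AMP, the corresponding limit is $1/\log(1/\rho)$ in both cases.

\subsection{Discussion}

The optimality theorem of \cite{CMW20} has been extended to non-separable functions and non-Gaussian matrices \cite{MW24}, and to rotationally invariant noise \cite{DLM24}. In the spiked Wigner model, the limiting error of Bayes AMP is also optimal among low-degree polynomials \cite{MW25,Li26,FJSW26}. These results concern iteration counts, or the error that is eventually reachable. They do not bound \eqref{eq:work} from below.

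On the algorithmic side, exact asymptotics are known for given mini-batch methods \cite{G24}. Serial updates speed up message passing decoders by a factor of about two \cite{SLG07}, and have also been used in AMP \cite{M15}. Updating the messages that have changed most was proposed in \cite{EMK06}. We are not aware of an earlier sharp statistical lower bound for data-dependent schedules.

The constant $1/6$ comes from event-triggered sampling. A Brownian motion sampled periodically at unit rate is tracked with mean square error $1/2$. If it is sampled at the same mean rate whenever it has moved by one, the error is $1/6$ \cite{AB02}. Versions with random volatility appear in the discretization of stochastic integrals \cite{F14}. In our setting, the rule behind Theorem \ref{thm:threshold} is essentially to resend a message when its squared change exceeds a multiple of $|S_e|$.

The lower bound has three ingredients.
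$(1)$~We reduce GFOMs to schedules by Gaussian conditioning \cite{B14,BM11} and the orthogonalization of \cite{MW24}.
$(2)$~We show that the integrated tracking errors of the two sides must fit in the area between the two state evolution curves. Such areas were used to bound iteration counts of decoders in \cite{SW09}.
$(3)$~A row that sends nothing still conveys information, and a GFOM can exploit this. We show that it does not help, by a rearrangement argument from remote estimation \cite{HMY08,LM11}.

Our results have some limits. As in \cite{CMW20}, the functions are entrywise and $t_*$ is fixed as $n\to\infty$, so batches of size $o(n)$ are not covered. The cost \eqref{eq:work} gives no discount for computing only part of the output of a charged product. Finally, we do not evaluate the exponent of convergence when both sides are charged.

\section{Applying the general lower bounds}\label{sec:apply}

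At a threshold we have $\Psi'(\gamma_c)=1$. By Lemma \ref{lem:regular} below, this means $\E[S_1^2]\,\E[S_2^2]=1$. Since $\E|S_1|=\mmse(\gamma_c)/\sqrt{\delta_c}$, we get
\begin{equation}\label{eq:kappa}
\kappa_1=\mmse(\gamma_c)^2\,\E[S_2^2]/\delta_c .
\end{equation}

\subsection*{Example \#1: Linear regression}

Let $y_i=\bs x_i^\sT\btheta+w_i$ with $w_i\sim\normal(0,\sigma^2)$, $\sigma\ge0$, and no side information on the rows. Then $-S_2(s)=\Phi_2(s)=1/(\sigma^2+\bar s-s)$ is deterministic. For $\sigma^2s<1$, the inequality $\Psi(s)>s$ is equivalent to $\delta>R(s)$, where $R(s)=s\,\mmse(s)/(1-\sigma^2s)$. At a fixed point, $|S_2|$ equals the column clock. Theorems \ref{thm:threshold} and \ref{thm:rate} and Eq.~\eqref{eq:kappa} therefore give the following.

\begin{corollary}
\begin{itemize}
\item[$(a)$] Let $\sigma^2\gamma<1$. Suppose that $R$ has a unique maximizer $\gamma_c$ on $[0,\gamma]$, and that it is interior. As $\delta\downarrow\delta_c=R(\gamma_c)$,
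\[
\frac{\Work(\gamma)}{t(\gamma)}\longrightarrow\frac16\Big(\sqrt{c_1\delta_c}\,(1-\sigma^2\gamma_c)+\sqrt{c_2}\Big)^2 .
\]
\item[$(b)$] For $c_2=1$, the limit \eqref{eq:rate} equals $1/T_1(a)$, where $a>0$ solves $T_1(a)/a^2=\rho$.
\end{itemize}
\end{corollary}

So at a threshold the best rule for selecting samples saves a factor of exactly six, for every prior and noise level.

The hypothesis of $(a)$ holds, for a suitable $\gamma$, when $\sigma=0$, $\Theta$ is finitely supported and there is no side information. Indeed, $R$ is then analytic \cite{GWSV11} and vanishes at $0$ and $\infty$, so we can take $\gamma$ just above its first global maximizer. The saving is a factor $12/(1+\sqrt{\delta_c})^2$ in multiplications and $6/\delta_c$ in coordinate updates. Comparison with soft thresholding shows that $\delta_c\to0$ as $\P(\Theta\ne0)\to0$. For very sparse signals the first factor thus tends to $12$, and the second is unbounded.

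To illustrate the exponents, take $\rho=1/2$. The excess error of Bayes AMP then decays as $e^{-0.69w}$ after $w$ epochs. Solving the equation in $(b)$ numerically, the optimal decay is about $e^{-2.7w}$. For a noiseless system with Gaussian $\btheta$ and $n=2p$, we again have $\rho=1/2$, and Theorem \ref{thm:rate}$(b)$ gives about $e^{-7.0w}$. No greedy Kaczmarz method of the form \eqref{eq:gfom} converges faster, even with momentum and free access to all residuals.

\subsection*{Example \#2: Sparse PCA}

Let $\Lambda\sim\normal(0,1)$, with no side information on the rows. Then $\Phi_2(s)=s/(1+s)$ and $S_2(s)=1-\Phi_2(s)$. Hence $\kappa_2=1$, and $S_2=1-\gamma_c$ at a threshold.

\begin{corollary}
For $c_1=c_2=1/2$, the limit in Theorem \ref{thm:threshold} is
\[
\frac1{12}\left(1+\frac{(1-\gamma_c)\,\mmse(\gamma_c)}{\sqrt{\delta_c}}\right)^2\in\Big(\frac1{12},\frac13\Big].
\]
\end{corollary}

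At a threshold, lazy updates always save a factor of three over Bayes AMP. However sparse the principal component is, they never save a factor of twelve.

\section{Proof of main results}\label{sec:proof}

\subsection{From algorithms to tracking errors}

We prove Theorem \ref{thm:reduction} in Appendix \ref{app:reduction}, and work with schedules from now on. The next lemma is proved in Appendix \ref{app:regular}.

\begin{lemma}\label{lem:regular}
For each side there is an $(\cF^e_s)$-Brownian motion $B_e$ such that $\de M_e=S_e\,\de B_e$. Moreover $\Phi_e'=\E[S_e^2]$. The quantities $\Phi_e(s)$, $\E|S_e(s)|$, $\E[S_e(s)^2]$ and $\E[(S_e(s)-S_e(s'))^2]$ are jointly continuous in $(\delta,s,s')$.
\end{lemma}

Fix a schedule, and let $s$ be less than the final value of clock $e$. Let $\Gamma_e(s)$ be the value of the opposite clock when clock $e$ first exceeds $s$. We call $D_e(s)=\Phi_e(s)-\Gamma_e(s)$ the \emph{tracking error}.

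\begin{lemma}\label{lem:track}
\begin{itemize}
\item[$(a)$] $D_e(s)$ is the squared $L^2$ distance from $M_e(s)$ to the span of the messages that side $e$ sent at clock values at most $s$.
\item[$(b)$] $s<\Phi_{\bar e}(\Gamma_e(s))$.
\item[$(c)$] The inequalities $\Gamma_1(s)<s'$ and $\Gamma_2(s')<s$ cannot both hold.
\end{itemize}
\end{lemma}

\begin{proof}
If $f$ is measurable at some time, then $\E[M_e(s)f]$ is constant in $s$ from that time on. Hence $\Gamma_e(s)$ is the squared norm of the projection of $M_e(s)$ onto the span in $(a)$, which proves $(a)$. The move that takes clock $e$ past $s$ is made at opposite clock $\Gamma_e(s)$, and it sets clock $e$ to at most $\Phi_{\bar e}(\Gamma_e(s))$. This proves $(b)$. If clock $1$ passes $s$ before clock $2$ passes $s'$, then $\Gamma_2(s')>s$. Otherwise $\Gamma_1(s)>s'$. This proves $(c)$.
\end{proof}

Conversely, small tracking errors keep the clocks moving.

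\begin{lemma}\label{lem:lazy}
Let $\chi$ be continuous and increasing on $I=[s_-,s_+]$. Let $\tilde M_1,\tilde M_2$ be adapted square-integrable processes on $I$ and $\chi(I)$, and put $\tilde D_e=\E[(M_e-\tilde M_e)^2]$. Suppose that for some $\eta>0$ and all $s\in I$,
\[
\Phi_1(s)-\tilde D_1(s)\ge\chi(s),\qquad \Phi_2(\chi(s))-\tilde D_2(\chi(s))\ge s+\eta .
\]
If $c_e>0$, suppose also that $\tilde M_e$ is piecewise constant with $N_e$ jumps in expectation. Then a schedule with $s_1\ge s_-$ can be extended to one with $s_1>s_+$, for an extra payment of at most $\sum_{e:c_e>0}c_e(1+N_e)$.
\end{lemma}

\begin{proof}
Take a grid $s_-=r_0<\dots<r_K=s_+$ of mesh less than $\eta$. At step $0$, the two sides send $\tilde M_1(r_0)$ and $\tilde M_2(\chi(r_0))$ in turn. At step $k\ge1$, they send the increments $\tilde M_1(r_k)-\tilde M_1(r_{k-1})$ and $\tilde M_2(\chi(r_k))-\tilde M_2(\chi(r_{k-1}))$.

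Once $\tilde M_e(s)$ is in the span of the messages, the opposite clock is at least
$2\E[M_e(s)\tilde M_e(s)]-\E[\tilde M_e(s)^2]=\Phi_e(s)-\tilde D_e(s)$.
By induction, step $k$ is legal and gives first $s_2\ge\chi(r_k)$ and then $s_1\ge r_k+\eta$. On a charged side, an increment vanishes unless the process has jumped.
\end{proof}

\subsection{Tracking a martingale over a short window}

With $T_\beta$ as in \eqref{eq:T}, put $Q_0(a)=a^4/6$, and $Q_\beta(a)=(a^2-T_\beta(a))/\beta$ for $\beta=\pm1$. For $\mu\ge0$, define
\[
\nu_\beta(\mu)=\inf_{a>0}\frac{1+\mu Q_\beta(a)}{T_\beta(a)} .
\]
In particular, $T_0(a)=a^2$ and $\nu_0(\mu)=2\sqrt{\mu/6}$.

Consider a square-integrable martingale with $\de M=S\,\de B$ on a window $[s_-,s_+]$. Fix a positive affine function $x(s)$ of slope $-\beta$, which serves as the local unit of time. Set
\[
L=\int_{s_-}^{s_+}\frac{\de s}{x(s)},\qquad S_-=S(s_-),\qquad
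\epsilon_0^2=\sup_{s}\frac1{x(s)}\int_{s_-}^s\E[(S(s')-S_-)^2]\,\de s' .
\]

\begin{lemma}\label{lem:window}
\begin{itemize}
\item[$(a)$] Let $f_k$ be finitely many square-integrable variables, measurable at deterministic times $r_k$. Let $N=\sum_{k:\,s_-<r_k<s_+}\P(f_k\ne0)$, and let $D(s)$ be the squared distance from $M(s)$ to the span of $\{f_k:r_k\le s\}$. Then, for all $\mu>0$,
\[
1+N+\mu\int_{s_-}^{s_+}\Big(\sqrt{D/x}+\epsilon_0\Big)^2\,\frac{\de s}{x}\;\ge\;L\,\E[\nu_\beta(\mu S_-^2)] .
\]
\item[$(b)$] Let $a=a(S_-)>0$. Using a fresh seed, one can construct an adapted piecewise constant process $\tilde M$ with $L\,\E[1/T_\beta(a)]$ jumps in expectation such that, for every $s$ in the window,
\[
\Big(\frac{\E[(M(s)-\tilde M(s))^2]}{x(s)}\Big)^{1/2}\le\Big(\E\Big[S_-^2\,\frac{Q_\beta(a)}{T_\beta(a)}\Big]\Big)^{1/2}+\epsilon_0 .
\]
The expectations involving $a$ are restricted to $\{S_-\ne0\}$ and assumed finite.
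\end{itemize}
\end{lemma}

The proof is in Appendix \ref{app:window}.

\subsection{Proof of Theorem \ref{thm:threshold}}

Fix an integer $L$ and a small $\eta_0>0$. By Lemma \ref{lem:regular}, $\Psi$ converges uniformly on $[0,\gamma]$ as $\delta\to\delta_c$. Hence $t(\gamma)\to\infty$, and all but boundedly many of $\gamma_0,\dots,\gamma_{t(\gamma)}$ lie within $\eta_0$ of $\gamma_c$. Drop the first of these, and group the rest into consecutive windows $I_1=[\gamma_t,\gamma_{t+L}]$. There are $t(\gamma)/L-O(1)$ windows. Below, $o(1)$ vanishes uniformly over the windows as $\delta\to\delta_c$ and then $\eta_0\to0$.

Let $m_e=\E[S_e^2]$ at the critical point. Since $\gamma_c$ minimizes $\Psi(s)-s$ at $\delta_c$, we have $m_1m_2=1$, and $\Psi'=1+o(1)$ near $\gamma_c$. Put $\Delta=\gamma_{t+1}-\gamma_t$, which is $o(1)$. Then
\begin{equation}\label{eq:flat}
\Psi(s)-s=(1+o(1))\Delta\qquad\text{for }|s-\gamma_t|\le(L+2)\Delta ,
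\end{equation}
and this range contains $[\gamma_{t-1},\gamma_{t+L}]$. Let $I_2=\Phi_1(I_1)$. We apply Lemma \ref{lem:window} on $I_e$ with $\beta=0$ and $x=x_e=|I_e|/L$. Thus $x_1=(1+o(1))\Delta$ and $x_2=(1+o(1))m_1\Delta$. Also $\epsilon_0=o(1)$, by Lemma \ref{lem:regular}.

\paragraph{Lower bound.} Consider a schedule that ends with $s_1>\gamma$. It ends with $\Phi_2(s_2)>\gamma$, so both clocks cross all their windows. Define the planar sets
\[
\mathcal R_1=\{(s,s'):s\in I_1,\ \Gamma_1(s)<s'<\Phi_1(s)\},\qquad
\mathcal R_2=\{(s,s'):s'\in I_2,\ \Gamma_2(s')<s<\Phi_2(s')\}.
\]
The area of $\mathcal R_e$ is $\int_{I_e}D_e$. The two sets are disjoint by Lemma \ref{lem:track}$(c)$. By Lemma \ref{lem:track}$(b)$, both lie in the region where $s'<\Phi_1(s)$ and $s<\Phi_2(s')$, and both have $\Phi_1(\gamma_{t-1})\le s'\le\Phi_1(\gamma_{t+L})$. At height $s'=\Phi_1(r)$, this region has width $\Psi(r)-r$. Hence
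\[
\int_{I_1}D_1+\int_{I_2}D_2\le\int_{\gamma_{t-1}}^{\gamma_{t+L}}(\Psi(r)-r)\,\Phi_1'(r)\,\de r=(L+1+o(1))\,m_1\Delta^2 .
\]
Write $\int_{I_e}D_e=A_em_1\Delta^2$, so that $A_1+A_2\le L+1+o(1)$. Since $m_1m_2=1$, the integral in Lemma \ref{lem:window}$(a)$ equals $A_em_e+o(1)$ on each side. Let $c_eN_e$ be the payment of side $e$ at clock values interior to $I_e$, with $N_e$ as in that lemma. Optimizing over $\mu$ gives
\[
(1+N_e)(A_e+o(1))\ge L^2\kappa_e/6 .
\]
Let $K=(\sqrt{c_1\kappa_1}+\sqrt{c_2\kappa_2})^2/6$. By Cauchy--Schwarz,
\[
c_1N_1+c_2N_2\ge\frac{L^2}{L+1}\,K-1-o(1).
\]
Summing over the windows and letting $L\to\infty$ last, we get $\liminf\Work(\gamma)/t(\gamma)\ge K$.

\paragraph{Upper bound.} Fix $\pi_1,\pi_2>0$ with sum one. On $I_1$, take $\chi(s)=\Phi_1(s-\pi_1\Delta)$. We use $\chi(I_1)$ in place of $I_2$, which leaves the estimate for $x_2$ unchanged. By \eqref{eq:flat},
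\[
\Phi_1(s)-\chi(s)=(1+o(1))\,\pi_1m_1x_1,\qquad \Phi_2(\chi(s))-s=(1+o(1))\,\pi_2m_2x_2 .
\]
Fix $0<\pi_e'<\pi_e$. Apply Lemma \ref{lem:window}$(b)$ on side $e$ with
\[
a^2=\frac{6\pi_e'm_e}{|S_-|\;\E|S_-|}.
\]
The tracking error is at most $(\pi_e'm_e+o(1))x_e$, and the expected number of jumps is $L\kappa_e/(6\pi_e')+o(1)$. By Lemma \ref{lem:lazy}, we cross the window for a payment of at most $1+L\sum_ec_e\kappa_e/(6\pi'_e)+o(1)$.

Outside the windows we send full messages, at bounded total cost. Now let $L\to\infty$ and $\pi_e'\to\pi_e$. The infimum of $\sum_ec_e\kappa_e/(6\pi_e)$ over $\pi_1+\pi_2=1$ is $K$. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

\paragraph{The scalar optimization.} Let $\beta=\pm1$. We drop the subscript and write $y=a^2$. Then
\[
\frac{\de T}{\de y}=\int_0^1e^{-\beta y(1-z^2)/2}\,\de z,\qquad
\frac{\de Q}{\de T}=\frac1\beta\Big(\Big(\frac{\de T}{\de y}\Big)^{-1}-1\Big).
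\]
So $Q$ is a strictly convex function of $T$, with value and slope zero at the origin. It follows that $Q/T$ is strictly increasing. It also follows that $a$ attains $\nu_\beta(\mu)$ exactly when
\begin{equation}\label{eq:tangent}
T\,\frac{\de Q}{\de T}-Q=\frac1\mu .
\end{equation}
The left side is continuous in $a$ and strictly increasing from zero.

Take $\beta=1$. Then $(1-e^{-y})/y\le\de T/\de y\le2/y$, so $T\to\infty$ and $Q/T\to\infty$ as $y\to\infty$. The left side of \eqref{eq:tangent} is $T/(\de T/\de y)-y\ge y(T/2-1)$, which diverges too. Thus the minimizer $a(\mu)$ decreases continuously from $\infty$ to $0$. Define
\[
H(\mu)=\E\Big[\frac1{T(a(\mu S^2))}\Big],\qquad J(\mu)=\E\Big[S^2\,\frac{Q}{T}\big(a(\mu S^2)\big)\Big],
\]
so that $H(\mu)+\mu J(\mu)=\E[\nu_1(\mu S^2)]$. The function $\nu_1$ grows at most linearly and $\nu_1(0+)=0$. Hence both integrands, set to zero at $S=0$, are continuous in $S$ with at most quadratic growth.

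By monotone and dominated convergence, $H$ and $J$ are continuous, and $J$ decreases strictly from $\infty$ to $0$. Choose $\mu$ with $J(\mu)=\E[S^2](1/\rho-1)$. The constraint in \eqref{eq:rate} says that $\E[S^2Q/T]\le J(\mu)$. Every feasible $a$ therefore has $\E[1/T]\ge\E[\nu_1(\mu S^2)]-\mu J(\mu)=H(\mu)$. So the minimum in \eqref{eq:rate} equals $H(\mu)$.

\paragraph{Part $(a)$.} Let $s_1^*=\gamma_*$, $s_2^*=\Phi_1(\gamma_*)$ and $m_e=\Phi_e'(s_e^*)$, so that $m_1m_2=\rho$. On the charged side take $\beta=1$ and $x(s)=s_e^*-s$. Split a left neighborhood of $s_e^*$ into windows over which $x$ decreases by a factor $e^{L}$. Along this sequence, $\epsilon_0\to0$ and $S_-\to S$ in $L^2$.

A schedule that ends with $s_1>\gamma_*-\eps$ also ends with $s_2\ge s_2^*-O(\eps)$. It thus crosses at least $\log(1/\eps)/L-O(1)$ windows. Lemma \ref{lem:track}$(b)$ gives
\begin{equation}\label{eq:slack}
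D_e(s)\le\Phi_e(s)-\Phi_{\bar e}^{-1}(s)=\Big(\frac1{m_{\bar e}}-m_e+o(1)\Big)x(s)=(J(\mu)+o(1))\,x(s).
\end{equation}
By Lemma \ref{lem:window}$(a)$, each window costs at least $LH(\mu)-1-o(1)$. Letting $L\to\infty$ proves the lower bound.

For the upper bound, fix $\mu'>\mu$ and use Lemma \ref{lem:window}$(b)$ with the thresholds $a(\mu'S_-^2)$. The tracking error is at most $(J(\mu')+o(1))x$. In all late windows, this is smaller than the right side of \eqref{eq:slack} by a positive margin.

On the free side take $\tilde M_{\bar e}=M_{\bar e}$. Then Lemma \ref{lem:lazy} applies, with $\chi=\Phi_1$ if $e=2$, and with $\chi(s)=\Phi_2^{-1}(s+\eta)$ for a small enough $\eta$ if $e=1$. Each window costs at most $1+LH(\mu')+o(1)$. The first late window is reached with finitely many full messages. Let $L\to\infty$ and $\mu'\downarrow\mu$.

\paragraph{Part $(b)$.} Here $-S_2(s)=\Phi_2(s)=1/(\bar s-s)$ and $\Psi(s)=\delta/\mmse(s)$, so $s/\Psi(s)\to\rho$. In the time variable $r=\Phi_2(s)$, the martingale $M_2$ has unit volatility. We apply Lemma \ref{lem:window} in this variable, with $\beta=-1$, $x(r)=r$ and $\epsilon_0=0$, on windows over which $r$ grows by a factor $e^L$.

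The ratio $Q/T=1-a^2/T$ increases from $0$ to $1$. So the $a$ in the statement is unique, and it has $Q/T=1-\rho$. Define $\mu$ from this $a$ by \eqref{eq:tangent}.

Lemma \ref{lem:track}$(b)$ gives $r<\Psi(\Gamma_2)$, and hence $D_2=r-\Gamma_2\le(1-\rho+o(1))r$. Each window therefore costs at least
\[
L\big(\nu_{-1}(\mu)-\mu(1-\rho)\big)-1-o(1)=L/T(a)-1-o(1).
\]
A schedule that ends with $s_1>\gamma$ ends with $r>\gamma$. It crosses at least $(\log\gamma)/L-O(1)$ windows, which gives the lower bound.

Conversely, a constant threshold $a'<a$ has $Q/T<1-\rho$. In all late windows it satisfies the hypotheses of Lemma \ref{lem:lazy} with $\chi=\Phi_1$ and $\tilde M_1=M_1$. Each costs at most $1+L/T(a')$, and $(\log\Psi(\gamma))/L+O(1)$ windows suffice. Let $\gamma\to\infty$, then $L\to\infty$ and $a'\uparrow a$. \qed

\appendix

\section{The scalar martingales (Lemma \ref{lem:regular})}\label{app:regular}

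For the columns, the innovation $B_1(s)=s\Theta+G(s)-\int_0^s\E[\Theta|\cF^1_{s'}]\,\de s'$ is a Brownian motion. The filtering equation for a constant signal reads $\de\E[\Theta|\cF^1_s]=\Var(\Theta|\cF^1_s)\,\de B_1$ \cite[Chapter 8]{LS01}. The martingales $\E[\Theta|\cF^1_s]$ and $\E[\Theta^2|\cF^1_s]$ have continuous paths and are closed in $L^4$ and $L^2$, respectively. So $S_1$ is continuous in $L^2$. The parameter $\delta$ is only a scale factor. The rows of the matrix model are treated in the same way.

Consider the rows in regression, and let $\phi_r$ be the $\normal(0,r)$ density. Given $(Y,U)$, the law of $\omega$ up to time $s$ has density $k(s,\omega(s))$ with respect to Wiener measure, where
\[
k(s,z)=\E\big[\phi_{\bar s-s}(Z-z)/\phi_{\bar s}(Z)\,\big|\,Y,U\big].
\]
This function is positive and solves $\partial_sk+\frac12\partial_z^2k=0$. At $z=\omega(s)$, we have $\partial_z\log k=M_2$ and $\partial_z^2\log k=S_2$. By Girsanov's theorem, $B_2=\omega-\int M_2\,\de s$ is a Brownian motion. It\^o's formula then gives $\de M_2=S_2\,\de B_2$. Since $Z$ is Gaussian, all moments of $M_2$ and $S_2$ are bounded while $\bar s-s$ stays away from zero. Hence $M_2$ is a square-integrable martingale.

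The posterior of $Z$ is obtained by tilting, with $\phi_{\bar s-s}(\,\cdot-\omega(s))$, a measure that depends on $(Y,U)$ but not on $\delta$. So $M_2$ and $S_2$ are fixed functions of $(\bar s-s,\omega(s),Y,U)$, continuous in the first two arguments. The law of $(Z,Y,U)$ is continuous in $\delta$ in total variation, and given these variables $\omega$ is a Brownian bridge. Thus the law of $(M_2(s),S_2(s),S_2(s'))$ is weakly continuous in $(\delta,s,s')$. The moment bounds give the claimed continuity.

In all cases, $\Phi_e'=\E[S_e^2]$ follows from the It\^o isometry. \qed

\section{Reduction of GFOMs to schedules (Theorem \ref{thm:reduction})}\label{app:reduction}

\subsection{State evolution}

Write $\bs a\approx\bs a'$ if $\|\bs a-\bs a'\|_2=o_P(\sqrt n)$. On each side we build an array of i.i.d.\ random vectors, one for each index. Initially it holds the variables in \textsf{A2} and the seeds. We call a vector \emph{tracked}, with limit $f$, if it is $\approx$ the vector obtained by applying a fixed square-integrable function $f$ to each element of the array.

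In regression, we add to the row array i.i.d.\ variables $Z_i\sim\normal(0,\bar s)$, independent of its other entries. Since $\|\btheta\|_2^2/n\to\bar s$, they can be coupled to equal $\bs x_i^\sT\btheta$ for all but $o_P(n)$ indices. By the growth bound on $h$, both $\bX\btheta$ and $\bs y$ are then tracked.

Normalized inner products of tracked vectors converge. By \textsf{A1}, the continuous mapping theorem and uniform integrability, the functions of the algorithm map tracked vectors to tracked vectors. Since $\|\bX\|_{\rm op}=O_P(1)$, the relation $\approx$ is preserved by products with $\bX$ and $\bX^\sT$.

Apply Gram--Schmidt to the limits of the multiplied vectors, discarding those in the span of earlier ones. It then suffices to analyze products $\bX\bs q_k$ and $\bX^\sT\bs r_l$, where the inputs are exact functions of the arrays and
\[
\langle\bs q_k,\bs q_{k'}\rangle/n\to\mathbf 1\{k=k'\},\qquad \langle\bs r_l,\bs r_{l'}\rangle/n\to\mathbf 1\{l=l'\}.
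\]
Let $q_k,r_l$ be their limits, and put $\hat\alpha_k=\E[\Theta q_k]/\delta$.

Let $\bs A$ be the Gaussian matrix, that is, $\bZ$ or $\bX$. In regression, we count $\bX\btheta$ as an initial product. Condition on the arrays and on the products with $\bs A$ made so far. The restriction of $\bs A$ to the orthogonal complements of the earlier inputs is then still i.i.d.\ Gaussian \cite{B14,BM11}. Hence, for a new row input,
\begin{equation}\label{eq:cond}
\bs A^\sT\bs r_l\approx\bs P\bs A^\sT\bs r_l+\bs\xi_l .
\end{equation}
Here $\bs P$ projects onto the earlier column inputs, and $\bs\xi_l$ is a fresh standard Gaussian vector, which we append to the column array. The first term is determined by inner products of $\bs r_l$ with earlier products, so its coefficients converge. The same holds with the sides exchanged. We use this inductively, as follows.

\emph{Matrix model.} Adding the rank-one part to \eqref{eq:cond} gives
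\begin{equation}\label{eq:se}
\bX^\sT\bs r_l\approx\alpha_l\btheta+\bs\xi_l+[\bs q],\qquad \bX\bs q_k\approx\bs b_k+[\bs r],
\end{equation}
with $\alpha_l=\E[\Lambda r_l]$ and $\bs b_k=\hat\alpha_k\blambda+\hat{\bs\xi}_k$. The brackets denote deterministic linear combinations of earlier inputs, which the algorithm knows.

\emph{Regression.} Orthogonalize $\bs q_k$ also against $\btheta$ before conditioning. The limiting Gram matrix is nonsingular, because $\Theta$ is not determined by $V$ and finitely many noisy observations. This gives the second relation in \eqref{eq:se}. Now $(Z,b_1,b_2,\dots)$ is centered Gaussian, independent of $(W,U)$ and the seeds. Its covariance is the limiting Gram matrix of $(\btheta,\bs q_1,\bs q_2,\dots)/\sqrt n$. In particular, the $b_k$ are independent standard Gaussians and $\E[Zb_k]=\hat\alpha_k$.

For a row input, the range of $\bs P$ is spanned by the $\bs q_k$ and by $\btheta^\perp=\btheta-\sum_k\hat\alpha_k\bs q_k$. Since $r_l$ is orthogonal to the earlier row inputs, we get the first relation in \eqref{eq:se} with
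\begin{equation}\label{eq:alpha}
\alpha_l=\lim\frac{\langle\bX\btheta^\perp,\bs r_l\rangle}{\|\btheta^\perp\|_2^2}
=\frac{\E\big[(Z-\sum_k\hat\alpha_kb_k)\,r_l\big]}{\bar s-\sum_k\hat\alpha_k^2}.
\end{equation}
In both models, every vector computed by the algorithm is therefore tracked.

\subsection{Every GFOM defines a schedule}

Put $s_1=\sum_l\alpha_l^2$ and $s_2=\sum_k\hat\alpha_k^2$, summing over the products made so far. Jointly with $(\Theta,V)$, the partial sums of $\alpha_l(\alpha_l\Theta+\xi_l)$ have the law of the column observation path at the successive values of $s_1$. Likewise, the partial sums of $\hat\alpha_kb_k$ have the law of the row observation path at the successive values of $s_2$. When a coefficient $\alpha_l$ or $\hat\alpha_k$ vanishes, the corresponding Gaussian is independent noise and can be treated as a seed.

By \eqref{eq:se} and induction, the limit of each vector computed on side $e$ is thus realized as an $\cF^e_{s_e}$-measurable variable. It follows, using \eqref{eq:alpha} in regression, that
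\[
\alpha_l=\E[M_2(s_2)\,r_l],\qquad \hat\alpha_k=\E[M_1(s_1)\,q_k/\sqrt\delta].
\]
The families $(r_l)$ and $(q_k/\sqrt\delta)$ are orthonormal. So the limits of $\bs g^0,\bs f^0,\bs g^1,\dots$ form a schedule whose clocks are $s_1,s_2$.

A tracked vector with limit $f$ has a fraction at least $\P(f\ne0)-o_P(1)$ of nonzero entries. The work is therefore at least the payment of this schedule, up to $o_P(1)$. The limiting error is at least $\mmse(s_1)$, so an error below $\mmse(\gamma)$ forces $s_1>\gamma$. This proves the lower bound.

\subsection{Every schedule can be implemented}

Call a message \emph{simple} if it is the soft thresholding, at some level $\eta>0$, of a bounded Lipschitz function $g$ of finitely many variables. These may be the side information and label, seeds, and values of the observation path at times strictly before the current clock. We charge such a message $c_e\P(|g|\ge\eta)$.

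Observation paths are continuous and start at zero, so these functions $g$ are dense in $L^2(\cF^e_{s_e})$. Given a message $f$, choose $g$ with $\|g-f\|_{L^2}\le\eta^2$. The resulting simple message is within $\eta+\eta^2$ of $f$, and $\P(|g|\ge\eta)\le\P(f\ne0)+\eta^2$.

Take a schedule that ends with $s_1>\gamma$, and replace its messages by simple ones, from the last to the first. Each clock value is a supremum of $2\E[M_e\Pi]-\E[\Pi^2]$ over linear combinations $\Pi$ of earlier messages. It is therefore lower semicontinuous in each of them. The conditions that the later, already simple, messages be legal are strict inequalities on clocks. So is the final condition $s_1>\gamma$. All of them survive a fine enough approximation. We obtain a schedule of simple messages whose total charge exceeds the original payment by as little as we wish.

A GFOM implements this schedule as follows. After each product, it uses \eqref{eq:se} to recover the observation at the new clock value, as a fixed linear combination of known vectors. It fills in the finitely many earlier times it needs by Brownian bridge interpolation with fresh seeds. It then applies the next message function, and multiplies by zero when a side has no move. All these operations are Lipschitz.

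The interpolated observations have the joint law prescribed by the scalar model. By induction, the clocks of the algorithm are those of the schedule. By the portmanteau theorem, each input has a fraction at most $\P(|g|\ge\eta)+o_P(1)$ of nonzero entries. Finally, a Lipschitz approximation of $\E[\Theta|\cF^1_{s_1}]$ has error below $\mmse(\gamma)$. \qed

\section{Optimal tracking over a window (Lemma \ref{lem:window})}\label{app:window}

The first lemma shows that nothing is gained by moving the estimate while no message arrives. Its proof adapts the argument of \cite{HMY08,LM11}.

\begin{lemma}\label{lem:silence}
Let $B$ be a Brownian motion for some filtration, with $B(0)=0$. Let $\tau>0$ be a stopping time with finitely many values. There is a stopping time $\tau^*$ with the same law such that, for all $s>0$ and $z\in\reals$,
\[
\E[(B(s)-z)^2;\tau>s]\ge\E[B(s)^2;\tau^*>s].
\]
\end{lemma}

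\begin{proof}
Let $t_1<t_2<\cdots$ be the values of $\tau$. Let $\tau^*$ be the first $t_k$ with $|B(t_k)|\ge a_k$. The levels $a_k\in[0,\infty]$ are chosen successively so that $\tau^*$ has the law of $\tau$.

Let $q_s$ and $q_s^*$ be the densities of $B(s)$ on $\{\tau>s\}$ and $\{\tau^*>s\}$. They have the same mass, and $q_s^*$ is even and nonincreasing on $[0,\infty)$. For a set $A$ of finite measure, let $A^*$ be the centered interval of the same length. We claim that
\begin{equation}\label{eq:major}
\int_Aq_s\le\int_{A^*}q_s^*\qquad\text{for all }A.
\end{equation}
This is clear for $s<t_1$.

At a time $t_k$, the density $q$ decreases pointwise, while $q^*$ is restricted to a centered interval. The right side of \eqref{eq:major} becomes the smaller of its old value and the new total mass. Both numbers bound the new left side, so \eqref{eq:major} persists.

Between these times, both densities are convolved with a Gaussian kernel $\phi$. Let $q^\#$ be the symmetric decreasing rearrangement of $q$. Riesz's inequality \cite[Chapter 3]{LL01} states that $\iint f_1(x)f_2(x-y)f_3(y)\,\de x\,\de y$ does not decrease when three nonnegative functions are so rearranged. Thus
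\[
\int_A\phi*q\le\int q^\#\,(\phi*\mathbf 1_{A^*})\le\int q^*\,(\phi*\mathbf 1_{A^*})=\int_{A^*}\phi*q^* .
\]
The second step uses \eqref{eq:major} and the fact that $\phi*\mathbf 1_{A^*}$ is a positive mixture of indicators of centered intervals. This proves the claim.

Taking $A=[z-r,z+r]$ gives $\P(|B(s)-z|>r,\tau>s)\ge\P(|B(s)|>r,\tau^*>s)$. Integrating against $2r\,\de r$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:window}]
Freeze the volatility by setting $M^\circ(s)=M(s_-)+S_-(B(s)-B(s_-))$. By the It\^o isometry,
\begin{equation}\label{eq:freeze}
\|M(s)-M^\circ(s)\|_{L^2}\le\epsilon_0\sqrt{x(s)} .
\end{equation}
For any constant $b$, consider $\zeta=(B-b)/\sqrt x$ in the rescaled time $\int\de s/x$. It is a diffusion with generator $\mathcal L=\frac12\partial_z^2+\frac\beta2z\partial_z$. The functions $T=T_\beta$ and $Q=Q_\beta$ are even, vanish at zero, and satisfy $\mathcal LT=1$ and $\mathcal LQ=z^2$.

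$(a)$ For every $\mu'\ge0$, we have $\nu_\beta(\mu')T-\mu'Q\le1$ pointwise. Let $\zeta$ start from zero at time $\tau$. By It\^o's formula and localization, every stopping time $\tau^*\in[\tau,s_+]$ satisfies
\begin{equation}\label{eq:cycle}
\E\int_\tau^{\tau^*}\big(\nu_\beta(\mu')-\mu'\zeta^2\big)\,\frac{\de s}{x}\le1 .
\end{equation}

Let $\tau_0=s_-$. Let $\tau_{i+1}$ be the first $r_k\in(\tau_i,s_+)$ with $f_k\ne0$, or $s_+$ if there is none. The projection of $M(s)$ onto the span is $\Pi(s)=\sum_{r_k\le s}b_k(s)f_k$, with deterministic coefficients $b_k(s)$. On $\{\tau_i\le s<\tau_{i+1}\}$, only terms with $r_k\le\tau_i$ contribute. If $S_-\ne0$, then on this event
\[
M^\circ(s)-\Pi(s)=S_-\big(B(s)-B(\tau_i)-z_i(s)\big),
\]
where $z_i(s)$ is $\cF_{\tau_i}$-measurable.

Condition on $\cF_{\tau_i}$. Apply Lemma \ref{lem:silence} to $\tau_{i+1}-\tau_i$, and then apply \eqref{eq:cycle} with $\mu'=\mu S_-^2$. This gives
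\[
\E\left[\int_{\tau_i}^{\tau_{i+1}}\Big(\nu_\beta(\mu S_-^2)-\mu\,\frac{(M^\circ-\Pi)^2}{x}\Big)\frac{\de s}{x}\,\middle|\,\cF_{\tau_i}\right]\le\mathbf 1\{\tau_i<s_+\}.
\]
The bound also holds if $S_-=0$, since $\nu_\beta(0)=0$. Sum over $i$ and take expectations. The right side contributes at most $1+N$. By \eqref{eq:freeze}, $\E[(M^\circ-\Pi)^2]/x\le(\sqrt{D/x}+\epsilon_0)^2$, and $(a)$ follows.

$(b)$ If $S_-=0$, take $\tilde M=M(s_-)$. Otherwise condition on $S_-$. Let $\zeta$ follow the diffusion above, driven by $B$, and reset it to zero whenever it hits $\pm a$. By It\^o's formula, a cycle has mean rescaled length $T(a)$, and the integral of $\zeta^2$ over a cycle has mean $Q(a)$.

Use the seed to draw $\zeta(s_-)$ from the normalized occupation measure of a cycle. The regenerative process $\zeta$ is then stationary in rescaled time. Hence $\E[\zeta(s)^2|S_-]=Q(a)/T(a)$ for all $s$, and the conditional mean number of resets is $L/T(a)$.

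Set $\tilde M=M^\circ-S_-\sqrt x\,\zeta$. This process is adapted and constant between resets. Since $M-\tilde M=(M-M^\circ)+S_-\sqrt x\,\zeta$, the claimed bound follows from \eqref{eq:freeze}.
\end{proof}

\end{document}
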